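\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Generic identification of principal causal effects with continuous outcomes: a graphical criterion with and without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization alone does not identify causal effects within principal strata. Principal ignorability, the exclusion restriction, auxiliary covariates and secondary outcomes each lead to a sufficient condition, and each amounts to deleting arrows from a diagram whose only latent variable is the stratum. We determine which sets of deleted arrows suffice. We consider two-arm experiments with a finite-valued intermediate variable, any prespecified set of strata, and continuous covariates and outcomes with positive continuous densities on a cube. If the set of strata does not by itself identify the principal scores, we also require every outcome with an arrow from the stratum to have an arrow from the treatment or the intermediate variable. For each such diagram and each principal causal effect, an explicit graphical rule gives one of two verdicts. Either the effect is identified outside a meagre set of distributions, or on an open dense set of distributions it is compatible with a whole interval of values. A companion rule decides whether the principal scores are generically identified, and hence when monotonicity can be dropped.

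\medskip
\noindent\textbf{Keywords:} Causal diagram; Exclusion restriction; Generic identification; Mixture distribution; Monotonicity; Principal ignorability; Principal score.
\end{abstract}

\section{Identifying Assumptions for Principal Stratification}

Principal stratification classifies units by the potential values of an intermediate variable (Frangakis and Rubin 2002). The groups observed in an experiment are mixtures of these strata, so stratum-specific effects can be recovered only under further assumptions. Angrist, Imbens and Rubin (1996) combined monotonicity with the exclusion restriction. For studies in which that restriction is doubtful, Ding and Lu (2017) showed that principal ignorability can replace it. Their weights are built from principal scores, the probabilities of the strata given covariates. Without monotonicity, they fixed the ratio of defiers to compliers as a sensitivity parameter.

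Other sufficient conditions use (1) {\it an auxiliary covariate} that predicts the stratum but not the outcome within strata (Ding et al.\ 2011; Jiang, Ding and Geng 2016; Jiang and Ding 2021), or (2) {\it secondary outcomes} that satisfy exclusion or independence restrictions (Mealli and Pacini 2013; Mealli, Pacini and Stanghellini 2016). A trial usually records several outcomes, and a different assumption may be credible for each. A list of sufficient conditions does not say whether a given combination is enough.

Related questions have been studied for a single mixture. Three conditionally independent measurements identify its components under rank conditions, whereas two do not (Kruskal 1977; Hall and Zhou 2003; Allman, Matias and Rhodes 2009). For dependent measurements, Stanghellini and Vantaggi (2013) characterized when a discrete undirected model with one binary latent variable has a full-rank parametrization everywhere. Allman et al.\ (2015) classified the directed models with at most four binary measurements and asked for general graphical rules. Gordon et al.\ (2023) treated large sparse graphs. Principal stratification has further structure. There are several mixtures, tied together by the principal scores and by exclusion restrictions, and the labels of their components must be recovered too.

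We give a necessary and sufficient criterion for generic identification in this setting. It allows any finite-valued intermediate variable, any set of strata, and any number of continuous outcomes, each with its own assumptions. The stratum must be the only latent variable in the diagram, one type of outcome is ruled out for some sets of strata (Assumption \ref{as:null}), and ``generic'' is meant in the sense of Baire category. The criterion has consequences that are hard to see from the known cases. For a binary intermediate variable, two conditionally independent outcomes that both satisfy the exclusion restriction generically identify the proportion of defiers. In a Markov chain of three outcomes under monotonicity, an exclusion restriction on the first outcome generically identifies all effects, but one on the last does not.

The proofs use three earlier ideas. The first is the uniqueness of a low-rank factorization up to a change of basis, which underlies the work on mixtures above. The second is completeness (Newey and Powell 2003). The third is Kuhn's (1953) observation that, under perfect recall, a mixture of sequential strategies is again a sequential strategy. Odd cycles play a role similar to ours in the Gaussian single-factor model (Stanghellini 1997; Vicard 2000).

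Section \ref{sec:setup} describes the models. Section \ref{sec:id} states the criterion, and Section \ref{sec:binary} specializes it to a binary intermediate variable. Section \ref{sec:app} applies it to small designs, and Section \ref{sec:disc} discusses its limits. All proofs of the propositions are in the supplementary material.

\section{Principal Strata and Causal Diagrams}\label{sec:setup}

Let $Z\in\{0,1\}$ be the treatment and $S$ an intermediate variable with finitely many values. The principal stratum is $U=(S(1),S(0))$. It ranges over a known set $\mathcal U$, whose elements we write as $u=(u_1,u_0)$. A stratum is {\it diagonal} if $u_1=u_0$. We observe a vector $X$ of at least one covariate, and outcomes $Y_1,\dots,Y_m$. Each covariate and outcome takes values in $[0,1]$, and $X$ has a fixed positive continuous density. The principal scores are $e_u(X)=\Pr(U=u\mid X)$. For any one of the outcomes, denoted by $Y_*$, the principal causal effect is
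\[
ACE_u=E\{Y_*(1)-Y_*(0)\mid U=u\}.
\]

\begin{assumption}[Randomization]\label{as:rand}
$Z$ is independent of $X$, $U$ and all potential outcomes jointly, and $0<\Pr(Z=1)<1$.
\end{assumption}

The observed group $(Z=z,S=s)$ is a mixture of the strata with $u_z=s$. We call it a {\it cell}. Each stratum belongs to one cell in each arm, and these two cells have no other stratum in common. The {\it strata graph} is the bipartite graph whose vertices are the nonempty cells and whose edges are the strata. For binary $S$, it is a path under Monotonicity, $S(1)\ge S(0)$, and under Strong Monotonicity, $S(0)=0$. It is a four-cycle when all four strata are present.

A {\it diagram} gives each $Y_j$ a set $\pa_j$ of parents among the covariates and the other outcomes, without directed cycles. It also says which of $Z$, $S$ and $U$ have an arrow into $Y_j$. The {\it family} of $Y_j$ is $\fa_j=\pa_j\cup\{Y_j\}$. We count a variable among its own ancestors.

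\begin{assumption}[Diagram]\label{as:diag}
Given $X$ and $U=u$, the potential outcomes under treatment $z$ have density $\prod_{j=1}^m q_j^{zu}(y_j\mid\pa_j)$. The kernel $q_j^{zu}$ depends on $(z,u)$ only through those of $Z=z$, $S=u_z$ and $U=u$ that have an arrow into $Y_j$. All kernels and principal scores are positive and of class $C^\nu$, for a fixed $\nu\in\{0,1,\dots,\infty\}$.
\end{assumption}

With all arrows present, this imposes only positivity and smoothness. The outcomes are of four types.
\begin{itemize}
\item $Y_j$ is {\it ignorable} if it has no arrow from $U$. This is principal ignorability within cells, given $\pa_j$.
\item $Y_j$ is {\it free} if it has arrows from $U$ and $Z$.
\item $Y_j$ is {\it excluded} if it has arrows from $U$ and $S$ but not from $Z$. Each diagonal stratum then has the same kernel in both arms. This is the exclusion restriction in distribution, given $\pa_j$.
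\item $Y_j$ is {\it null} if it has an arrow from $U$ but none from $Z$ or $S$.
\end{itemize}

\begin{assumption}\label{as:null}
If the strata graph has a cycle, no outcome is null.
\end{assumption}

For binary $S$ under Monotonicity, Assumption \ref{as:null} is no restriction. Assumptions \ref{as:rand}--\ref{as:null} hold throughout.

The parameter $\theta$ lists the principal scores and the distinct kernels. We give the set $\Theta$ of all parameters the $C^\nu$ topology. Two parameters are {\it equivalent} if they induce the same distribution of $(Z,S,X,Y_1,\dots,Y_m)$. A quantity is {\it identified at} $\theta$ if it takes the same value at all parameters equivalent to $\theta$.

\section{Nonparametric Identification from a Diagram}\label{sec:id}

\subsection{Generic Parameters}

An auxiliary covariate is useless if it happens not to predict the stratum. Rank and completeness conditions rule out such coincidences. We use one condition of this kind for all diagrams.

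Let $W$ be a covariate or an outcome. The {\it slice} $\theta_W(t)$ is the tuple obtained by setting $W=t$ in every score and kernel that has $W$ as an argument. It lies in an affine space $\mathcal A_W$ of tuples of continuous functions, with the supremum norm. In $\mathcal A_W$ the scores sum to one, the kernels with $W$ as a parent integrate to one, and the slices of the kernels of $W$ itself are unrestricted. A {\it polynomial} on $\mathcal A_W$ is a constant plus finitely many terms $L(x,\dots,x)$ with $L$ bounded and multilinear.

\begin{definition}\label{def:gen}
A parameter $\theta$ is {\it generic} if, for every $W$ and every interval $I\subset[0,1]$ of positive length, each polynomial that vanishes at $\theta_W(t)$ for all $t\in I$ vanishes on $\mathcal A_W$.
\end{definition}

\begin{proposition}\label{pr:gen}
The generic parameters contain a countable intersection of open dense subsets of $\Theta$. In particular, they are dense and their complement is meagre.
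\end{proposition}

\subsection{The Omission Graph}

Number the outcomes so that $Y_1,\dots,Y_n$ are the non-ignorable ones, with ancestors before descendants. Let vertex $0$ stand for the principal scores, and let $\fa_0$ be the set of covariates. The {\it omission graph} has vertices $0,\dots,n$, and
\[
l<j\ \text{ are joined}\quad\Longleftrightarrow\quad \fa_l\not\subset\pa_j .
\]
An edge means that $Y_j$ omits, from its parents, something in the family of an earlier vertex. We identify vertex $j\geq1$ with $Y_j$. A set of vertices with no edges among them is a {\it chain}; its families are nested.

If $l<k<j$ and $l$ is joined to $j$, then $k$ is joined to one of them, because inclusion is transitive. The connected components are therefore intervals, and are ordered. Each outcome has all families of earlier components among its parents.

A component is {\it rigid} if at least one of the following holds:
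\begin{itemize}
\item it contains $0$ and another vertex;
\item it contains an odd cycle;
\item it contains a null outcome.
\end{itemize}
Every other component, except $\{0\}$, is {\it flexible}. A flexible component is connected and bipartite, so it splits uniquely into two chains. One chain is empty if the component is a single vertex. The component is {\it doubly excluded} if each chain contains an excluded outcome.

\subsection{Principal Scores}

\begin{proposition}\label{pr:score}
If some component is rigid, all principal scores are identified at every generic $\theta$. Suppose that no component is rigid. Delete the diagonal strata from the strata graph if some component is doubly excluded, and leave the graph unchanged otherwise.
\begin{enumerate}
\item[(a)] If $u$ lies on no cycle of the resulting graph, $e_u$ is identified at every generic $\theta$.
\item[(b)] If $u$ lies on a cycle of the resulting graph, $e_u$ is identified at no $\theta$.
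\end{enumerate}
\end{proposition}

Without outcome data, identification of the scores is a question about the linear system relating strata to cells, as in Heckman and Pinto (2018). Proposition \ref{pr:score} describes exactly what the outcomes generically add.

\subsection{Principal Causal Effects}

A {\it stem} of a flexible component $\{g,\dots,j\}$ is an interval $\{g,\dots,k\}$, with $g\le k\le j$, such that
\[
\pa_{l+1}=\fa_l\quad(g\le l<k),\qquad \pa_g\cup\{Y_k\}\subset\pa_l\quad(k<l\le j).
\]
For example, a one-vertex component is its own stem. A stem is {\it admissible} for a diagonal stratum $a$ in either of two cases:
\begin{itemize}
\item all its outcomes are free;
\item $a$ shares both of its cells with other strata, and no excluded outcome of the stem precedes a free one.
\end{itemize}

Fix a pair $(z,u)$, and put $a=(u_z,u_z)$. We now define the variables that are {\it open} for this pair. If $u$ is alone in its cell in arm $z$, there are none. Otherwise, call the pair {\it linked} if $u=a$ or if that cell is $\{u,a\}$. Discard all components up to and including the last rigid one. If the pair is linked, also discard all components up to and including the last doubly excluded one. Then apply the following rules, where (O2)--(O4) refer to each remaining flexible component.
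\begin{enumerate}
\item[(O1)] The covariates are open if $u$ falls under Proposition \ref{pr:score}(b).
\item[(O2)] If the pair is not linked, or the component has no excluded outcome, all its outcomes are open.
\item[(O3)] Otherwise, if the component has a stem admissible for $a$, all its outcomes are open.
\item[(O4)] Otherwise, if the cell has at least three strata, the outcomes of the chain without excluded outcomes are open.
\end{enumerate}
No other variable is open.

We say that the treatment {\it reaches} $Y_*$ in stratum $u$ if some ancestor of $Y_*$ has an arrow from $Z$, or if $u$ is not diagonal and some ancestor has an arrow from $S$. If it does not, $ACE_u=0$ throughout $\Theta$. The main result covers all remaining cases.

\begin{proposition}\label{pr:main}
Under Assumptions \ref{as:rand}--\ref{as:null}, the following hold for every $u\in\mathcal U$ and every outcome $Y_*$.
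\begin{enumerate}
\item[(a)] If no ancestor of $Y_*$ is open for $(z,u)$, the distribution of $Y_*(z)$ given $U=u$ is identified at every generic $\theta$. If this holds for both $z$, so is $ACE_u$.
\item[(b)] Suppose that an ancestor of $Y_*$ is open for $(1,u)$ or $(0,u)$, and that the treatment reaches $Y_*$ in stratum $u$. Then, for all $\theta$ in an open dense subset of $\Theta$, the values of $ACE_u$ at parameters equivalent to $\theta$ contain an interval of positive length.
\end{enumerate}
\end{proposition}

Identification in (a) is global and leaves no ambiguity in the labels of the strata. The criterion involves only set inclusions, connected components and cycles, so it can be checked in polynomial time.

The intuition is as follows. Along one or two chains, probability mass can be moved between two strata of a cell without changing their sum or violating the diagram. A rigid component prevents this, both for itself and for everything before it. An excluded outcome restricts the movement along one chain, and only for the diagonal stratum.

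\section{Binary Intermediate Variables}\label{sec:binary}

For binary $S$, every mixed cell has two strata, one of them diagonal. Every pair in a mixed cell is thus linked, and (O4) opens nothing. Call a flexible component {\it late} if it comes after all rigid and all doubly excluded components. In this section we assume that the treatment reaches $Y_*$ in stratum $u$.

\paragraph{Under Monotonicity}
The strata graph has no cycle, and each diagonal stratum is alone in one of its cells. Proposition \ref{pr:main} gives the following.

\begin{corollary}\label{co:mono}
Under Monotonicity or Strong Monotonicity, $ACE_u$ fails to be generically identified if and only if $Y_*$ has an ancestor in a late component that either has no excluded outcome or has a stem of free outcomes.
\end{corollary}

\paragraph{Without Monotonicity}
Now all four cells are mixed, and deleting the diagonal strata breaks the only cycle.

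\begin{corollary}\label{co:nomono}
Suppose that all four strata are present and no outcome is null.
\begin{enumerate}
\item[(a)] If some component is rigid or doubly excluded, the principal scores are generically identified. Then $ACE_u$ fails to be generically identified if and only if $Y_*$ has an ancestor in a late component that either has no excluded outcome or has a stem in which no excluded outcome precedes a free one.
\item[(b)] Otherwise no principal score is identified, and $ACE_u$ is generically identified if and only if no covariate is an ancestor of $Y_*$.
\end{enumerate}
\end{corollary}

In case (a), the ratio of defiers to compliers, which Ding and Lu (2017) vary in their sensitivity analysis, is generically determined by the data at every value of $X$.

Suppose that no outcome is excluded or null, and that $Y_*$ has a non-ignorable ancestor. Then the two corollaries give the same verdict. So, among diagrams without exclusion restrictions, Monotonicity matters for generic identification only when principal ignorability holds for $Y_*$ and all outcomes that are its ancestors.

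\section{Applications}\label{sec:app}

Table \ref{tab} applies the corollaries to small diagrams. Each outcome has all covariates as parents unless stated otherwise. Rows 1 and 2 correspond to the settings of Ding and Lu (2017) and Angrist et al.\ (1996). Row 4 uses an auxiliary covariate, and row 7 uses a secondary outcome as in Mealli and Pacini (2013).

\begin{table}[ht]
\centering
\begin{tabular}{rlcc}
\hline
&Outcomes&Monotonicity&Four strata\\ \hline
1&One ignorable outcome, with an arrow from $Z$&yes&no\\
2&One excluded outcome&yes&no\\
3&One free outcome&no&no\\
4&One free outcome that omits a covariate&yes&yes\\
5&$Y_1\to Y_2$, both free, only $Y_2$ omits a covariate&yes&yes\\
6&Two non-adjacent outcomes, both free&no&no\\
7&Two non-adjacent outcomes, one free, one excluded&yes&no\\
8&Two non-adjacent outcomes, both excluded&yes&yes\\
9&$Y_1\to Y_2\to Y_3$, with $Y_3$ excluded, others free&no&no\\
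10&$Y_1\to Y_2\to Y_3$, with $Y_1$ excluded, others free&yes&no\\
11&$Y_1\to Y_2\to Y_3$, with $Y_1,Y_3$ excluded, $Y_2$ free&yes&yes\\
12&$Y_1\to Y_2\to Y_3\to Y_4$, all free&yes&yes\\ \hline
\end{tabular}
\caption{Is the complier effect on the last outcome generically identified?}\label{tab}
\end{table}

\begin{example}[Repeated outcomes]
In rows 9--11, vertex 3 is joined to 1 and 2. The chains are $\{1,2\}$ and $\{3\}$, and the only stem is $\{1,2\}$. The stem is free in row 9 but not in row 10. In row 11 the component is doubly excluded. In row 12, vertices 2, 3 and 4 form a triangle.
\end{example}

\begin{example}[Ordinal intermediate variable]
Let $S\in\{0,1,2\}$ and $S(1)\ge S(0)$. The strata $(1,0),(1,1),(2,1),(2,0)$ form a cycle, so principal ignorability does not identify their scores. Two excluded outcomes as in row 8 generically identify all scores, because the non-diagonal strata form a path. With four levels they no longer do, because the cycle $(2,0),(2,1),(3,1),(3,0)$ remains. Rows 4, 5 and 12 give generic identification for any number of levels.
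\end{example}

\begin{example}[Partial compliance]
Let $S(0)=0$, and consider the effect on the free outcome of row 7 for the stratum $(0,0)$. It is generically identified if $S(1)$ is binary. By (O4), it is not if $S(1)$ has three levels.
\end{example}

\section{Discussion}\label{sec:disc}

The criterion depends only on the diagram and the set of strata, so it can be checked when a trial is planned. It shows whether one more measurement or one more assumption would identify the effect of interest.

The positive results concern generic parameters. Definition \ref{def:gen} is a sufficient condition that parametric families may violate, and identification at such points must be examined separately. It includes completeness conditions, and we make no claim about stability or rates of estimation. For discrete outcomes the numbers of categories also matter, and our criterion does not apply as it stands. We have not treated more than two arms, further latent variables, or null outcomes when the strata graph has a cycle. We have also assumed that outcomes are defined in every cell, so the propositions as stated do not cover truncation by death.

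\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. {\it Ann. Statist.} 37, 3099--3132.
\item Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. {\it J. Causal Inference} 3, 189--205.
\item Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. {\it J. Am. Statist. Assoc.} 91, 444--455.
\item Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. {\it J. Am. Statist. Assoc.} 106, 1578--1591.
\item Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. {\it J. R. Statist. Soc. B} 79, 757--777.
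\item Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. {\it Biometrics} 58, 21--29.
\item Gordon, S., Mazaheri, B., Rabani, Y. and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. {\it Conference on Causal Learning and Reasoning}. arXiv:2112.11602.
\item Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. {\it Ann. Statist.} 31, 201--224.
\item Heckman, J. J. and Pinto, R. (2018). Unordered monotonicity. {\it Econometrica} 86, 1--35.
\item Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. {\it Statist. Sci.} 36, 493--508.
\item Jiang, Z., Ding, P. and Geng, Z. (2016). Principal causal effect identification and surrogate end point evaluation by multiple trials. {\it J. R. Statist. Soc. B} 78, 829--848.
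\item Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. {\it Linear Algebra Appl.} 18, 95--138.
\item Kuhn, H. W. (1953). Extensive games and the problem of information. In {\it Contributions to the Theory of Games II}, 193--216. Princeton University Press.
\item Mealli, F. and Pacini, B. (2013). Using secondary outcomes to sharpen inference in randomized experiments with noncompliance. {\it J. Am. Statist. Assoc.} 108, 1120--1131.
\item Mealli, F., Pacini, B. and Stanghellini, E. (2016). Identification of principal causal effects using additional outcomes in concentration graphs. {\it J. Educ. Behav. Statist.} 41, 463--480.
\item Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. {\it Econometrica} 71, 1565--1578.
\item Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. {\it Biometrika} 84, 241--244.
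\item Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. {\it Bernoulli} 19, 1920--1937.
\item Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. {\it Biometrika} 87, 199--205.
\end{list}
\normalsize

\newpage
\begin{center}{\bf\Large Supplementary material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Section \ref{A1} proves Proposition \ref{pr:gen}. Section \ref{A2} describes the parameters equivalent to a generic one. Section \ref{A3} proves the positive parts of Propositions \ref{pr:score} and \ref{pr:main}, and Section \ref{A4} proves the negative parts.

Put $q_0^{zu}=e_u$ and, for $0\le i\le n$,
\[
Q_i^{zu}=\prod_{l=0}^i q_l^{zu},\qquad T_i=\bigcup_{l=0}^i\fa_l .
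\]
We omit $z$ when working in one cell, and use tildes for a second parameter $\tilde\theta$. The kernels of ignorable outcomes are conditional densities of the observed data, so they are identified. Dividing them out and integrating over $y_n,\dots,y_{i+1}$ in turn shows that $\tilde\theta$ is equivalent to $\theta$ if and only if these kernels coincide and
\begin{equation}\label{eq:sum}
\sum_{u\in\mathcal C}\tilde Q_i^{u}=\sum_{u\in\mathcal C}Q_i^{u}\qquad\text{for every cell $\mathcal C$ and every $i$.}
\end{equation}
It suffices to check $i=n$. A pair $(z,u)$ {\it agrees at} $i$ if $\tilde Q_i^{zu}=Q_i^{zu}$. By integration and division, this means that $\tilde q_l^{zu}=q_l^{zu}$ for all $l\le i$.

\section{Generic Parameters}\label{A1}

\begin{proof}[Proof of Proposition \ref{pr:gen}]
Fix $W$, an interval $I$ with rational endpoints, and integers $d,N\ge1$. Fix also $\phi$ in a countable dense set of smooth directions of $\mathcal A_W$. For a polynomial $P$ of degree at most $d$, let $P_d$ be its part of degree $d$. Let $O$ be the set of $\theta$ for which there are finitely many $t_k\in I$, $x_k\in\mathcal A_W$ and $\lambda_k\in\mathbb R$ with
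\[
\max_k\|x_k-\theta_W(t_k)\|<1,\qquad \sum_k|\lambda_k|\,\|x_k-\theta_W(t_k)\|<1/N,
\]
and with $\sum_k\lambda_kP(x_k)=P_d(\phi)$ for all such $P$. This set is open.

To see that it is dense, approximate a given parameter by a parameter $\theta^\circ$ whose entries are ordinary polynomials. The normalizations can be restored by small polynomial corrections. Choose disjoint intervals $I_0,\dots,I_d\subset I$, and a smooth $\psi$ with $\int_0^1\psi=0$ and $\psi=l$ on $I_l$. Define $\theta$ by $\theta_W(t)=\theta^\circ_W(t)+\delta\psi(t)\phi$, leaving the other entries unchanged. For small $\delta>0$ it belongs to $\Theta$ and is close to $\theta^\circ$.

The function $t\mapsto P\{\theta^\circ_W(t)+l\delta\phi\}$ is a polynomial whose degree is bounded independently of $P$. By Lagrange interpolation, its value at $0$ is a fixed linear combination of values $P\{\theta_W(t)\}$ with $t\in I_l$. The $d$th difference in $l$ of these values at $0$ is $d!\,\delta^dP_d(\phi)$. Hence $\theta\in O$, with $x_k=\theta_W(t_k)$.

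Let $\theta$ belong to all these countably many sets, and let $P$ vanish on $\theta_W(I)$. Since $P$ is Lipschitz on bounded sets, letting $N\to\infty$ gives $P_d(\phi)=0$ for a dense set of $\phi$. So $P_d=0$, and induction on $d$ gives $P=0$. Finally, $\Theta$ is an open subset of a complete metric space, so the intersection is dense by Baire's theorem.
\end{proof}

In the rest of this section and in Sections \ref{A2} and \ref{A3}, $\theta$ is generic and $\tilde\theta$ is equivalent to it.

We use genericity as follows. Suppose that an identity holds as $W$ varies over an interval, with the other arguments fixed or integrated out. If it is polynomial in the slice $\theta_W$, with coefficients free of $W$, it remains true for an arbitrary slice. We call this {\it substituting in $W$}. After substituting, we may prescribe the values of a kernel that has $W$ as an argument at finitely many points. We may also concentrate a kernel that has $W$ as a parent near any point. Different strata have distinct kernels for each of $Y_1,\dots,Y_n$, so these can be varied separately.

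\begin{lemma}\label{L:li}
If $W\in T_i$, the functions $Q_i^{zu}$ $(u\in\mathcal U)$ are linearly independent on every line in the direction of $W$. For $1\le j\le n$, the distinct kernels of $Y_j$ are linearly independent functions of $y_j$ at every value of $\pa_j$.
\end{lemma}

\begin{proof}
Given a linear relation, substitute in $W$. Choose $l\le i$ with $W\in\fa_l$. At the point in question, set $q_l^{zu}$ to one for one stratum and to zero for the others, keeping the remaining factors at positive values. The coefficient of that stratum must vanish. The second statement follows in the same way with $W=Y_j$.
\end{proof}

\section{The Structure of Equivalent Parameters}\label{A2}

Consider a cell with $r$ strata. For a set $J$ of vertices, let $D_J$ be the diagonal matrix with entries $\prod_{l\in J}q_l^v$, and let $\one$ be the vector of ones. A {\it frame} is a family of $r\times r$ matrices $C^u$ of rank one, one for each stratum of the cell, such that $\sum_uC^u=I$ and $C^uC^v=\delta_{uv}C^u$. A frame is determined by the ranges of its matrices, and also by their row spaces. Our frames are continuous functions of the covariates and outcomes. Let $E^u$ be the projection onto the $u$th coordinate axis.

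Call a vertex $j\ge1$ {\it full} if $T_{j-1}\subset\pa_j$. The {\it run} of a full vertex $i$ is the longest interval $\{h+1,\dots,i\}$ of full vertices with $\pa_{l+1}=\fa_l$ for $h<l<i$.

\begin{lemma}\label{L:rank}
If $j\geq1$ is not full, each cell has a frame depending only on $\pa_j$ such that
$\tilde Q_j^u=\one^\top D_{\{0,\dots,j-1\}}C^uD_{\{j\}}\one$.
In particular, as a function of $y_j$, $\tilde Q_j^u$ is a linear combination of the $Q_j^v$ in the cell.
\end{lemma}

\begin{proof}
Fix the value of $\pa_j$. View $\sum_vQ_{j-1}^vq_j^v=\sum_u\tilde Q_{j-1}^u\tilde q_j^u$ as a function of two arguments, $T_{j-1}\setminus\pa_j$ and $y_j$. By Lemma \ref{L:li} it has rank $r$. Hence there is a unique invertible $M$ with $\tilde Q_{j-1}^u=\sum_vQ_{j-1}^vM_{vu}$ and $\tilde q_j^u=\sum_v(M^{-1})_{uv}q_j^v$. The Gram matrix of the $Q_{j-1}^v$ is invertible and continuous in $\pa_j$, so $M$ is continuous. Take $C^u=ME^uM^{-1}$.
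\end{proof}

\begin{lemma}\label{L:str}
Let $\Gamma=\{g,\dots,j\}$ be a component with $g<j$. Either all pairs agree at $j$, or the following holds. We have $g\ge1$, $\Gamma$ splits into two chains $H_1,H_2$, and there are an index $i$ with $g-1\le i<j$ and a set $K$ of variables such that:
\begin{enumerate}
\item[(i)] the possibly empty set $\{g,\dots,i\}$ lies in $H_1$, and $\pa_{l+1}=\fa_l$ for $g\le l<i$;
\item[(ii)] $K$ contains none of $Y_g,Y_{i+1},\dots,Y_j$; if it contains an outcome of $\Gamma$, and $Y_k$ is the first, then $\{g,\dots,k\}$ is a stem;
\item[(iii)] each cell has a frame depending only on $K$ such that, for $i\le l\le j$,
\[
\tilde Q_l^u=\one^\top D_{\{0,\dots,l\}\setminus H_2}\,C^u\,D_{\{0,\dots,l\}\cap H_2}\one .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1: a downward induction.} At level $i\le j$ we maintain a split of $\{i+1,\dots,j\}$ into chains $H_1,H_2$, and two sets of variables $K_1,K_2$ that contain none of $Y_{i+1},\dots,Y_n$. Put $K=K_1\cap K_2$. We require three properties.
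\begin{itemize}
\item $K_s\subset\pa_l$ for $l\in H_s$ and $s=1,2$.
\item There is a split $\{0,\dots,i\}=J_1\cup J_2$ with $\fa_l\subset K_s$ for $l\in J_s$.
\item Each cell has a frame depending only on $K$ with
\begin{equation}\label{eq:inv}
\tilde Q_j^u=\one^\top D_{H_1\cup J_1}C^uD_{H_2\cup J_2}\one .
\end{equation}
\end{itemize}
Integration gives the analogous formula at each level between $i$ and $j$. In particular, $\tilde Q_i^u=\one^\top D_{J_1}C^uD_{J_2}\one$. A vertex $l\le i$ with $\fa_l\subset K$ can be moved between $J_1$ and $J_2$ by conjugating the frames with $D_{\{l\}}$. The two sides can be exchanged by transposing the frames.

Vertex $j$ is joined to an earlier vertex, so it is not full. Lemma \ref{L:rank} starts the induction at $i=j$, with $K_1=T_j\setminus\{Y_j\}$ and $K_2=\fa_j$.

If at some stage the frames of all cells are diagonal everywhere, then all pairs agree at $j$. Indeed, by continuity each cell then has a fixed permutation $\sigma$ with $C^u=E^{\sigma(u)}$. Integrating \eqref{eq:inv} gives $\tilde e_u=e_{\sigma(u)}$. The scores are distinct by Lemma \ref{L:li}, so $\sigma(u)$ is the same in the two cells of $u$. Only $u$ belongs to both, so $\sigma(u)=u$.

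We stop at level $i$ in either of two cases:
\begin{enumerate}
\item[(S1)] $T_i\subset K$;
\item[(S2)] $i$ is full, and its run contains a vertex $g'$ with $\pa_{g'}\subset K$ and $Y_{g'}\notin K$.
\end{enumerate}
Suppose that neither holds. Name the sides so that $\fa_i\subset K_1$. If both namings are possible, choose one with $T_i\not\subset K_1$. Put $i$ in $J_1$.

{\it Step 2: either all frames are diagonal, or $i\ge1$ and they do not depend on $Y_i$.}

First suppose that some $W\in T_i$ is outside $K_1$. Then $i\ge1$. The nonzero row vector $\one^\top D_{J_1}C^u/\tilde q_i^u$ is free of $W$, and its product with $D_{J_2}\one$ is $\tilde Q_{i-1}^u$. Both $D_{J_2}\one$ and $\tilde Q_{i-1}^u$ are free of $Y_i$. By Lemma \ref{L:li}, $D_{J_2}\one$ spans $\mathbb R^r$ as $W$ varies. So the row vector is free of $Y_i$. It spans the row space of $C^u$, and hence the frame is free of $Y_i$.

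Now suppose that $T_i\subset K_1$. By our naming, $\fa_i\not\subset K$. Take $J_2=\emptyset$, fix $u$, and let $\mu=C^u\one$. For $h\le i$,
\begin{equation}\label{eq:m}
\tilde Q_h^u=\sum_vm_vQ_h^v,\qquad m_v=\int\mu_v\,q_{h+1}^v\cdots q_i^v\,dy_{h+1}\cdots dy_i ,
\end{equation}
where $m_v=\mu_v$ if $h=i$. The vector $\mu$ is nonzero and spans the range of $C^u$, so it suffices to study $\mu$. If $i$ is full, let $\{h+1,\dots,i\}$ be its run. Then $\pa_{h+1}\not\subset K$, since otherwise the first outcome of the run outside $K$ would give (S2). There are three cases.

{\it Case A: $i\ge1$ is not full.} We may assume $Y_i\in K$, so there is $W\in\pa_i\setminus K$. Take distinct values $t_0,\dots,t_r$ of $Y_i$. By Lemma \ref{L:rank}, the $r+1$ vectors
\[
\Big(\sum_v\mu_v(t_k)Q_i^v(t_k),\ \{Q_i^v(t_k)\}_v\Big)\qquad(k=0,\dots,r)
\]
have determinant zero. Substitute in $W$. Let $\{Q_i^v(t_k)\}_v$ run through the unit vectors for $k=1,\dots,r$, and take the same unit vector, say the $v$th, at $t_0$ and $t_1$. This gives $\mu_v(t_0)=\mu_v(t_1)$. Since $v$, $t_0$ and $t_1$ are arbitrary, $\mu$ is free of $Y_i$.

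{\it Case B: $i=0$, or $i$ is full with $h=0$ and $\pa_1=T_0$.} There is a covariate $W\notin K$. Formula \eqref{eq:m} with $h=0$ expresses $\tilde e_u$ in two ways, one for each cell of $u$. Equate them and substitute in $W$. A stratum $v\ne u$ occurs in at most one expression. Setting $e_v=1$ and the other scores to zero shows that $m_v=0$ for all choices of the kernels in \eqref{eq:m}. So $\mu_v=0$. The range of every $C^u$ is the $u$th axis, and all frames are diagonal.

{\it Case C: $i$ is full and Case B does not apply.} There is $V\in\pa_{h+1}$ such that, on every line in the direction of $V$, $\tilde Q_h^u=\sum_vp_vQ_h^v$ for constants $p_v$. If $\pa_{h+1}\neq T_h$, take $V\notin T_h$, so that all these functions are constant on the line. If $\pa_{h+1}=T_h$, then $h\ge1$, and $h$ is not full by maximality of the run. Then take $V=Y_h$ and use Lemma \ref{L:rank}.

Fix a point $\omega_0$. If $V\notin K$, substitute in $V$ in the identity $\sum_v(m_v-p_v)Q_h^v=0$ on the line through $\omega_0$.

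If $V\in K$, choose $W\in\pa_{h+1}\setminus K$. There are points $\omega_k$ differing from $\omega_0$ only in $V$, and a relation $\sum_{k\ge0}\kappa_k\tilde Q_h^u(\omega_k)=0$ that persists as $W$ varies. Here the $\kappa_k$ are polynomials in the factors with index at most $h$, and $\kappa_0\ne0$ at the original value of $W$. For $V\notin T_h$, take $\kappa=(1,-1)$. For $V=Y_h$, use Lemma \ref{L:li} to choose $\omega_1,\dots,\omega_r$ with $\{Q_h^v(\omega_k)\}_{v,k\ge1}$ nonsingular, and let the $\kappa_k$ be the signed maximal minors of $\{Q_h^v(\omega_k)\}_{v,k\ge0}$. Insert \eqref{eq:m} and substitute in $W$.

In both situations we can now vary $q_{h+1}^v,\dots,q_i^v$ for one stratum at $\omega_0$, leaving all other terms fixed. The value $m_v(\omega_0)$ cannot change. Concentrating these kernels near arbitrary points shows that $\mu_v$ is free of $Y_{h+1},\dots,Y_i$.

{\it Step 3: passing to level $i-1$.} Suppose that the frames are free of $Y_i$. Let $J=\{l<i:\fa_l\not\subset K_2\}$, take $J_1=J\cup\{i\}$, and write $D=D_J$. If $\rho$ spans the range of $C^u$, dividing $\tilde Q_i^u$ by $\tilde Q_{i-1}^u$ gives
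\begin{equation}\label{eq:ker}
\tilde q_i^u=\sum_v\frac{(D\rho)_v}{\one^\top D\rho}\,q_i^v .
\end{equation}
By Lemma \ref{L:li}, the coefficients depend only on $\pa_i$. Their vector spans the range of $DC^uD^{-1}$. Hence the frame $DC^uD^{-1}$ depends only on $\pa_i$.

Suppose that $\fa_l\not\subset\pa_i$ for some $l\in J$. We claim that all frames are diagonal. Otherwise some entry $C^u_{vv'}$ with $v\ne v'$ is nonzero on an open box. There, $\Phi=\prod_{k\in J}q_k^v/q_k^{v'}$ is a function of $\pa_i$ divided by a function of $K$. Choose $W\in\fa_l\setminus K$ and $V\in\fa_l\setminus\pa_i$. If $V=W$, then $\Phi$ is constant in $W$ on the box. If $V\ne W$, the ratio of $\Phi$ at two values of $V$ is constant in $W$. Clear denominators and substitute in $W$. Changing $q_l^v/q_l^{v'}$ at just one of the points involved gives a contradiction.

We may therefore assume that $\fa_l\subset\pa_i$ for all $l\in J$. Then $D$, and hence $C^u$, depends only on $\pa_i$. So $C^u$ depends only on $K\cap\pa_i$. Add $i$ to $H_1$, replace $K_1$ by $\pa_i$, and remove $Y_i$ from $K_2$. The set $H_1$ is still a chain because $\fa_i$ lay in the old $K_1$. The new $K$ is $K\cap\pa_i$, and the three properties hold at level $i-1$.

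{\it Step 4: the stopping level.} Unless all pairs agree at $j$, we stop at some level $i$. We have $i<j$, because $Y_j\notin K$ and $j$ is not full. Moreover $K=\bigcap_{i<l\le j}\pa_l$. Under (S1), put $g'=i+1$. In both cases we may name the sides so that $T_i\subset K_1$, take $J_2=\emptyset$, and adjoin $g',\dots,i$ to the chain $H_1$.

Now $T_{g'-1}\subset\pa_l$ for $g'\le l\le j$. Since $\Gamma$ is connected, $g\ge g'\ge1$. Conversely, $T_{g-1}\subset K$ at all levels from $j$ down to $g-1$. So we stop at a level $i\ge g-1$, and $Y_{g'}\notin K$ implies $g'\ge g$. Thus $g'=g$, and (i) and (iii) follow.

For (ii), an outcome $Y_k\in K$ of $\Gamma$ can exist only under (S2). The set $\pa_g\cup\{Y_k\}$ then lies in $K$, and hence in $\pa_l$ for $i<l\le j$. By (i), it also lies in $\pa_l$ for $k<l\le i$.
\end{proof}

\section{Proofs of Identification}\label{A3}

In the next two proofs, the conclusion is immediate under the first alternative of Lemma \ref{L:str}. For components with more than one vertex we therefore assume the second alternative, and use its notation. Formula \eqref{eq:m} then holds with $\mu=C^u\one$. As in \eqref{eq:ker}, we also have the following fact.
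\begin{itemize}
\item[(F)] For $l\in H_1$ with $l>i$, $\tilde q_l^u$ is a linear combination of the $q_l^v$ in the cell. Its coefficients have the same zero pattern as a vector spanning the range of $C^u$. For $l\in H_2$, the same holds with the row space in place of the range.
\end{itemize}

\begin{lemma}\label{L:rigid}
All pairs agree at the last vertex of a rigid component.
\end{lemma}

\begin{proof}
We first show that all pairs agree at $h$ if $Y_h$ is null. By Assumption \ref{as:null}, the strata graph is a forest. Removing an edge $u$ splits its tree into two subtrees. If one of them has $k$ cells, exactly $k$ strata meet these cells, including $u$. As functions of $y_h$, the $k$ sums $\sum_{v\in\mathcal C}Q_{h-1}^{zv}q_h^v$ are linear combinations of the $k$ kernels of these strata. Matching each cell with its edge towards $u$ makes the coefficient matrix triangular with positive diagonal. So the sums and the kernels span the same space. The same is true for $\tilde\theta$.

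By \eqref{eq:sum}, $\tilde q_h^u$ therefore lies in the spans belonging to both subtrees. By Lemma \ref{L:li}, these intersect in the multiples of $q_h^u$. So $\tilde q_h^u=q_h^u$ for all $u$. Then \eqref{eq:sum} and Lemma \ref{L:li} give agreement at $h-1$, and hence at $h$.

This settles one-vertex components. Under the second alternative of Lemma \ref{L:str}, a rigid component contains neither $0$ nor an odd cycle, so it contains a null outcome $Y_h$. If $h>i$, then (F) and Lemma \ref{L:li} give $C^u=E^u$ for all $u$. If $h\le i$, then $\sum_v(m_v-\delta_{uv})Q_h^v=0$. Substituting in $Y_g\notin K$ makes the values $Q_h^v$ and the kernels in $m_v$ arbitrary. Hence $\mu_v=\delta_{uv}$, and again $C^u=E^u$. By (iii), all pairs agree at $j$.
\end{proof}

\begin{lemma}\label{L:ex}
Let $a\in\mathcal U$ be diagonal, and let $\Gamma=\{g,\dots,j\}$ be flexible with $g<j$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is doubly excluded, then $(1,a)$ and $(0,a)$ agree at $j$.
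\item[(b)] Suppose that exactly one chain $H$ of $\Gamma$ contains an excluded outcome, and that no stem is admissible for $a$. Then $\tilde q_l^{za}=q_l^{za}$ for $l\in H$ and both $z$. If also $(z,a)$ agrees at $g-1$ and its cell has two strata, then it agrees at $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $z$ on $\mu$ or $m$ refers to stratum $a$ in its cell in arm $z$. Let $Y_h$ be excluded, with $h\in\Gamma$. We claim that in both cells the range of $C^a$ is the $a$th axis if $h\in H_1$, and its row space is that axis if $h\in H_2$.

Let $h>i$. By (F), the common kernel $\tilde q_h^{1a}=\tilde q_h^{0a}$ lies in the span of the kernels of each cell. The two cells share only $a$, so Lemma \ref{L:li} shows that this kernel is $q_h^a$. The claim follows from (F).

Let $h\le i$. The ratio $\tilde Q_h^{1a}/\tilde Q_h^{0a}$ is free of $Y_h$. If $Y_h\notin K$, write this as $\tilde Q_h^{1a}=p\,\tilde Q_h^{0a}$ along a line, insert \eqref{eq:m}, and substitute in $Y_h$. If $Y_h\in K$, write it as
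\[
\tilde Q_h^{1a}(t)\,\tilde Q_h^{0a}(t')=\tilde Q_h^{1a}(t')\,\tilde Q_h^{0a}(t)
\]
for two values $t\ne t'$ of $Y_h$, insert \eqref{eq:m}, and substitute in $Y_g$. Take $v\neq a$ in the cell of arm $z$. Its kernels do not enter the expression for the other arm, which stays positive. Varying the value of $q_h^v$ at one point shows that $m_v^z=0$ there, for all choices of $q_{h+1}^{zv},\dots,q_i^{zv}$. Hence $\mu_v^z=0$, which proves the claim.

If $\Gamma$ is doubly excluded, the claim gives $C^a=E^a$. This proves (a).

For (b), we first show that $\mu^z$ is free of the outcomes of $\Gamma$. This is clear if $K$ contains none of them. Otherwise (ii) provides a stem $\{g,\dots,k\}\subset H_1$ with $Y_g,\dots,Y_{k-1}\notin K$. It is not admissible, so it contains an excluded outcome and $H=H_1$. By the claim, the only nonzero coordinate of $\mu^z$ is $w^z=\mu_a^z>0$. For every excluded $Y_h$ in the stem, the ratio $m^1_a/m^0_a$ is free of $Y_h$, where
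\[
m_a^z=\int w^z\,q_{h+1}^{za}\cdots q_i^{za}\,dy_{h+1}\cdots dy_i .
\]

Suppose that $a$ is alone in one of its cells, say in arm $0$. Then $w^0=1$, so $m_a^1$ is free of $Y_h$. If $h<k$, substituting in $Y_h$ shows that $w^1$ is free of $Y_{h+1},\dots,Y_i$. If $h=k$, equate $m_a^1$ at two values of $Y_k$ and substitute in $Y_g$. The later kernels can be chosen separately at the two values, so $w^1$ is free of $Y_k,\dots,Y_i$.

Suppose instead that $a$ shares both cells. Since the stem is not admissible, we can choose $h<k$ with $Y_h$ excluded and $Y_{h+1}$ free. Substitute in $Y_h$ in the identity $m_a^1=p\,m_a^0$. Concentrate $Y_{h+1}$ near $t$ in arm $1$ and near $t'\neq t$ in arm $0$. The outcomes $Y_{h+2},\dots,Y_i$ all have $Y_{h+1}$ as a parent. Even if their kernels are shared by the arms, they can thus be concentrated near arbitrary points $y$ in arm $1$ and $y'$ in arm $0$. This gives $w^1(t,y)=p\,w^0(t',y')$. By continuity it holds for all $t,t',y,y'$, so both $w^z$ are free of $Y_{h+1},\dots,Y_i$.

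In every case, $\mu^z$ is now free of the outcomes of $\Gamma$. Therefore $\tilde Q_l^{za}=\sum_v\mu_v^zQ_l^{zv}$ for $g-1\le l\le i$. If $H=H_1$, this equals $w^zQ_l^{za}$, so the kernels of $a$ at $g,\dots,i$ are unchanged. The remaining kernels on $H$ are unchanged by (F) and the claim.

Finally, let the cell be $\{a,v\}$. By the claim, $C^a$ equals $E^a$ except possibly for one off-diagonal entry $c$. Then $\tilde Q_{g-1}^{a}-Q_{g-1}^{a}$ is $cQ_{g-1}^a$ or $cQ_{g-1}^v$. Agreement at $g-1$ forces $c=0$, and (iii) gives agreement at $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:score}, positive part]
If some component is rigid, apply Lemma \ref{L:rigid}. Otherwise consider $\tilde e_u-e_u$ as a function on the edges of the strata graph. It vanishes on deleted edges by Lemma \ref{L:ex}(a), and it sums to zero at each vertex by \eqref{eq:sum}. Let $u$ be a remaining edge on no cycle. Add the vertex equations on one side of $u$, with opposite signs for the two arms. All other edges cancel, so $\tilde e_u=e_u$.
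\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:main}(a)]
If $u$ is alone in its cell, the distribution is observed. If the covariates are open, then $\{0\}$ is a component, so every non-ignorable outcome has the covariates as parents. All ancestors of $Y_*$ are then ignorable outcomes, whose kernels are identified and determine its distribution.

In the remaining case, $(z,u)$ agrees at $0$ by Proposition \ref{pr:score}. It suffices to show that the kernels of the non-ignorable ancestors of $Y_*$ are unchanged. In a cell $\{u,a\}$, agreement for $a$ is equivalent to agreement for $u$, by \eqref{eq:sum}. So Lemmas \ref{L:rigid} and \ref{L:ex}(a) give agreement through all discarded components.

Agreement also passes through each remaining flexible component without open outcomes. For such a component, the pair is linked and neither (O2) nor (O3) applies. If it is a single excluded outcome, then $a$ is alone in its other cell, and the kernel of $a$ is observed there. If it has more vertices, then (O4) shows that the cell has two strata, and Lemma \ref{L:ex}(b) applies.

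Let $\Gamma$ be the first component with an open outcome, if there is one. All later outcomes among $Y_1,\dots,Y_n$ descend from that outcome, so they are not ancestors of $Y_*$. If some outcomes of $\Gamma$ are not open, then (O4) applies and $u=a$. Their kernels are unchanged by Lemma \ref{L:ex}(b).
\end{proof}

\section{Proofs of Non-Identification}\label{A4}

Here $\theta$ is arbitrary. For a chain $H$, write $q_H^b=\prod_{l\in H}q_l^b$. The following lemma is a version of Kuhn's (1953) argument.

\begin{lemma}\label{L:kuhn}
Let $H\subset\{1,\dots,n\}$ be a chain. Let $\alpha>0$ and $\beta$ be $C^\nu$ functions of variables that are parents of all its outcomes. If $\beta$ is uniformly small enough, then $(\alpha q_H^b+\beta q_H^c)/(\alpha+\beta)$ is a product of positive $C^\nu$ kernels $\tilde q_l(y_l\mid\pa_l)$, $l\in H$.
\end{lemma}

\begin{proof}
Let $R_k$ be $\alpha q_H^b+\beta q_H^c$ with only the first $k$ factors of each product retained. It is positive for small $\beta$. If $l$ is the $k$th vertex of $H$, then $R_{k-1}$ depends only on $\pa_l$, and $\int R_k\,dy_l=R_{k-1}$. Take $\tilde q_l=R_k/R_{k-1}$.
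\end{proof}

Suppose that $\{g,\dots,n\}$ is a union of flexible components. Choosing one chain from each component splits it into two chains $H,H'$. If no component is doubly excluded, we can put all excluded outcomes in $H$.

Let $b,c$ be distinct strata of one cell. Assume that $b$ is not diagonal, and that either $c$ is not diagonal or $H'$ has no excluded outcome. Then the kernels of $b$ on $H$ and of $c$ on $H'$ are used by no other pair. Let $A,B$ be positive functions of $T_{g-1}$, initially $Q_{g-1}^b$ and $Q_{g-1}^c$. For a small function $\Delta$ of $T_{g-1}$, Lemma \ref{L:kuhn} provides new kernels with
\begin{equation}\label{eq:tr}
\begin{aligned}
(A+\Delta)\,\tilde q_H^b\,q_{H'}^b&=A\,q_H^bq_{H'}^b+\Delta\,q_H^cq_{H'}^b,\\
(B-\Delta)\,q_H^c\,\tilde q_{H'}^c&=B\,q_H^cq_{H'}^c-\Delta\,q_H^cq_{H'}^b .
\end{aligned}
\end{equation}
We call this a {\it transfer} of $\Delta$ from $c$ to $b$. It preserves the sum over the cell. Transfers can be applied in succession. If their net effect at level $g-1$ is zero, the result is an equivalent parameter.

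\begin{proof}[Proof of Proposition \ref{pr:score}(b)]
Take a simple cycle through $u$ in the graph of the proposition, and a covariate $W$. Put $\Delta=\tau\{W-E(W)\}$ with $\tau$ small. Add $\Delta$ and $-\Delta$ alternately to the scores along the cycle. In each cell on the cycle, one stratum gains what another loses. Carry out the corresponding transfer with $g=1$. This is allowed because no component is rigid, and because a cycle contains a diagonal stratum only if no component is doubly excluded. The resulting parameter is equivalent to $\theta$ and has a different $e_u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:main}(b)]
Let $W$ be an ancestor of $Y_*$ that is open for $(z,u)$. For each rule we construct a path $\theta_\tau$ of equivalent parameters, with $\theta_0=\theta$, along which $\pi_u=\Pr(U=u)$ is constant. In each construction,
\[
\Lambda(\theta)=\frac{d}{d\tau}\,\pi_uACE_u(\theta_\tau)\Big|_{\tau=0}
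\]
is a sum of integrals of products of scores and kernels. It is thus a continuous polynomial on the convex set $\Theta$. If it is nonzero at one parameter, restriction to line segments shows that it is nonzero on an open dense set, which proves the result.

To show that $\Lambda$ is not identically zero, we evaluate it at kernels under which each outcome is a constant, or a product of some parents and possibly a coin toss. Such kernels are weak limits of smooth positive kernels, uniformly in the parents, and $\Lambda$ passes to the limit. We take the scores to be constant, and outcomes that are not mentioned to be zero.

In the first three cases, let $\Gamma$ be the component of $W$ and $g$ its first vertex. All components from $\Gamma$ onwards are flexible, and none is doubly excluded if the pair is linked.

{\it Rule (O2).} If the pair is not linked, let $b=u$ and let $c$ be another non-diagonal stratum of the cell. If it is linked, let $c=a$ and choose $b$ so that $u\in\{b,c\}$; in this case put all excluded outcomes in $H$. Let $G,G'$ be the split obtained from $H,H'$ by exchanging the two chains of $\Gamma$. Transfer the constant $\tau$ from $c$ to $b$ using $H,H'$, and then transfer $-\tau$ using $G,G'$. By \eqref{eq:tr}, $Q_n^b$ changes by
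\[
\tau\,(q_H^cq_{H'}^b-q_G^cq_{G'}^b)+O(\tau^2),
\]
and $Q_n^c$ by the opposite amount. The other arm is unchanged. Let $W=1$ in stratum $c$ and $W=0$ in the other strata, and copy $W$ along a directed path to $Y_*$. Since $W$ is in exactly one of $H$ and $G$, we get $\Lambda=\pm1$.

{\it Rule (O4).} Here $u=a$, and the cell contains two further strata $b,c$. Put all excluded outcomes in $H$, so that $W\in H'$. Transfer $\tau$ from $a$ to $b$, then $-\tau$ from $a$ to $c$, and then $\tau$ from $b$ to $c$. The net effect at level $g-1$ is zero, and $Q_n^a$ changes by
\[
\tau\,q_H^a\,(q_{H'}^c-q_{H'}^b).
\]
The kernels used for (O2) again give $\Lambda=\pm1$.

{\it Rule (O3).} Let $\{g,\dots,k\}$ be an admissible stem. It lies in one chain of $\Gamma$. Indeed, if $\Gamma$ has more than one vertex, then $g$ is joined to some $l>k$, and so is every vertex of the stem. Split $\{g,\dots,n\}$ into chains $H,H'$ so that $H$ contains the stem and one of the two contains all excluded outcomes. Choose distinct strata $b,c$ of the cell with $a,u\in\{b,c\}$. Take $b=a$ if the excluded outcomes are in $H$, and $c=a$ otherwise. Define $\gamma$ by
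\[
1+\gamma=\frac{1+\tau y_k}{E_b(1+\tau Y_k\mid\pa_g)},
\]
where $E_b$ uses the kernels of $b$ on the stem. Put
\begin{equation}\label{eq:stem}
\tilde Q_n^b=Q_{g-1}^b\,q_H^b\,(q_{H'}^b+\gamma q_{H'}^c),\qquad
\tilde Q_n^c=(Q_{g-1}^c\,q_H^c-\gamma\,Q_{g-1}^b\,q_H^b)\,q_{H'}^c .
\end{equation}
The sum of these two functions is unchanged.

We check that they factorize according to the diagram. At level $k$ they become $(1+\gamma)Q_k^b$ and $Q_k^c-\gamma Q_k^b$. Since $E_b(\gamma\mid\pa_g)=0$, they are unchanged at level $g-1$. Every positive density of $(Y_g,\dots,Y_k)$ given $\pa_g$ factorizes along the stem. The function $\gamma$ depends only on $\pa_g\cup\{Y_k\}$, which consists of parents of all later vertices. So Lemma \ref{L:kuhn} applies to $b$ on $H'$, and to $c$ on the part of $H$ after the stem.

We next check the exclusion restrictions. The kernels of $b$ change only on the stem and on $H'$, and those of $c$ only on $H$. If the stem is free, no kernel shared between the arms has changed. Otherwise $b=a$, and $a$ shares both cells with other strata. In that case apply \eqref{eq:stem} also in the other cell of $a$, with any other stratum of that cell as $c$. At an excluded outcome $Y_h$ of the stem, the new kernel of $a$ is
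\[
q_h^a\;\frac{E_a(1+\tau Y_k\mid\fa_h)}{E_a(1+\tau Y_k\mid\pa_h)} .
\]
This involves only the kernels at $h,\dots,k$. These outcomes are all excluded, by admissibility. The new kernel is therefore the same in both arms, and $\theta_\tau\in\Theta$.

To evaluate $\Lambda$, we may take $W$ in the stem, since the other outcomes of $\Gamma$ descend from $Y_k$. Let $Y_d$ be an ancestor through which the treatment reaches $Y_*$. Let $\chi$ be the indicator of $Z=z$ if $Y_d$ has an arrow from $Z$, and the indicator of $S=u_z$ otherwise. Select directed paths from $W$ and from $Y_d$ to $Y_*$, together with the arrow $W\to Y_k$ if $W\ne Y_k$. Let each outcome on these paths, including $Y_k$, be the product of its parents along the selected arrows, an empty product being one. Multiply $W$ further by a fair $0$--$1$ coin, and $Y_d$ by $\chi$.

These kernels are common to all strata of a cell, so \eqref{eq:stem} only reweights each distribution. In stratum $u$ we have $Y_*=0$ in arm $1-z$. In arm $z$, both $Y_*$ and $Y_k$ equal the coin. Hence
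\[
\Lambda=\pm\, e_b\,E\{\mathrm{cov}(Y_k,Y_*\mid\pa_g)\}=\pm\,e_b/4\neq0 .
\]

{\it Rule (O1).} Here $W$ is a covariate. Use the path of parameters from the proof of Proposition \ref{pr:score}(b); it keeps $\pi_u$ constant because $E(\Delta)=0$. Choose $Y_d$ and $\chi$ as above, and select directed paths from $W$ and $Y_d$ to $Y_*$. Define the outcomes on them as products in the same way, without the coin. In stratum $u$ we then have $Y_*=W$ in arm $z$ and $Y_*=0$ in arm $1-z$. The transfers change no kernel, so $\Lambda=\pm\,\mathrm{var}(W)\ne0$.
\end{proof}

\end{document}
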